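\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\bm{K}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\Loss}{\mathcal{L}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Why the neural tangent kernel of PINNs stays constant:\\ A short proof by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The training of physics-informed neural networks (PINNs) is often analyzed by freezing their neural tangent kernel (NTK) at its initial value. This practice rests on a theorem of Wang, Yu and Perdikaris, whose proof follows the layers of the network through four lemmas and assumes bounds on the parameters and residuals along the whole trajectory. We give a proof that consists of two inequalities and a moment computation. The kernel is an average of one fixed function over the neurons, and dissipation of the loss bounds the sum of the squared displacements of the neurons. The Cauchy--Schwarz inequality then shows that the kernel of a network of width $N$ moves by $O(N^{-1/2})$ on any bounded time interval. Neither assumption on the trajectory is needed, and the convergence holds almost surely.
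\end{abstract}

\section{Introduction}

A physics-informed neural network (PINN) approximates the solution of a differential equation by minimizing the errors in the equation and in its boundary conditions at finitely many points \cite{raissi}. Under gradient flow these errors evolve according to a Gram matrix, the neural tangent kernel (NTK) of Jacot \emph{et al.} \cite{jacot}. For the one-dimensional Poisson equation and one hidden layer, Wang \emph{et al.} \cite[Theorem 4.4]{wang} showed that this matrix becomes constant in time as the width grows, provided the parameters and residuals obey certain a priori bounds. Their account of why PINNs fail to train starts from this theorem. Its proof estimates, in turn, the parameter gradients, the motion of each layer, the motion of the activations and their derivatives, and the motion of each block of the Jacobian. Later treatments by Zhou and Yan \cite{zhou} and by Bonfanti \emph{et al.} \cite[Appendix B]{bonfanti} keep a priori bounds of the same kind.

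Several other approaches to kernel stability are available. Chizat \emph{et al.} \cite[Theorem 2.2]{chizat} use dissipation of the loss to confine the parameters of a rescaled model to a ball. Liu \emph{et al.} \cite{liu} show that the kernel is nearly constant on a ball where the Hessian of the model is small. Bowman and Mont\'ufar \cite[Appendix B.6]{bowman} bound the time derivative of the kernel of a shallow regression network. For differential equations, Luo and Yang \cite{luo} and Lyu \cite{lyu} express the kernel as an average over neurons and control it within a global convergence proof, which requires a positive definite limiting kernel and a bootstrap. Zhu \cite{zhu} has formalized such a bootstrap for regression. For quantum PINNs, Melchor Hernandez and De Palma \cite{melchor} prove lazy training without a priori bounds on the parameters.

Our proof takes two known ideas from this literature: the dissipation estimate of \cite{chizat} and the average over neurons used in \cite{luo}. Our observation is that the first can be inserted directly into the second, and that none of the intermediate estimates is then required. This gives the following results.
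\begin{itemize}
\item We prove the theorem of \cite{wang} in its original setting without its two assumptions on the trajectory, with rate $N^{-1/2}$ and with almost sure convergence.
\item We also treat non-random initial parameters. In that case the residual assumption of \cite{wang} needs a correction, as an explicit example shows, and the corrected statement has a proof of a few lines.
\end{itemize}

Section \ref{sec:pinn} introduces the model and writes its kernel as an average. Section \ref{sec:dynamics} states the results, and Section \ref{sec:discussion} compares the argument with earlier ones. The appendices contain complete proofs, which use no result from the works cited above.

\section{Physics-informed neural networks with one hidden layer}
\label{sec:pinn}

We work in the setting of \cite[Section 4]{wang}. The equation is $u_{xx}=f$ on a bounded open interval $\Omega$, with $u=g$ on $\partial\Omega$, and the network is
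\[
u(x,\bth)=\frac1{\sqrt N}\sum_{k=1}^N a_k\,\sigma(w_kx+b_k)+c .
\]
We call $z_k=(a_k,w_k,b_k)\in\R^3$ the $k$-th neuron, so that $\bth=(z_1,\dots,z_N,c)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm.

Fix $N_b$ boundary points and $N_r$ interior points, and list them together as $x_1,\dots,x_n$. The residual $r_i(\bth)$ is $u(x_i,\bth)-g(x_i)$ at a boundary point and $u_{xx}(x_i,\bth)-f(x_i)$ at an interior point. Both have the form
\begin{equation}\label{eq:residual}
r_i(\bth)=\frac1{\sqrt N}\sum_{k=1}^N\phi_i(z_k)+e_ic-y_i,
\qquad
\phi_i(a,w,b)=a\,w^{m_i}\sigma^{(m_i)}(wx_i+b),
\end{equation}
where $(m_i,e_i,y_i)$ equals $(0,1,g(x_i))$ on the boundary and $(2,0,f(x_i))$ in the interior. All parameters are trained by the gradient flow
\begin{equation}\label{eq:flow}
\dot\bth=-\nabla\Loss(\bth),\qquad \Loss(\bth)=\frac12\sum_{i=1}^n r_i(\bth)^2 .
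\end{equation}

\subsection{The neural tangent kernel as an average}

The NTK of the PINN is the $n\times n$ matrix
\[
\K_{ij}(t)=\big\langle\nabla r_i(\bth(t)),\nabla r_j(\bth(t))\big\rangle .
\]
Its blocks are called $\K_{uu},\K_{ur},\K_{ru},\K_{rr}$ in \cite{wang}; we will not need to separate them. Define a matrix-valued function on $\R^3$, which does not depend on $N$, by
\[
\kappa_{ij}(z)=\langle\nabla\phi_i(z),\nabla\phi_j(z)\rangle .
\]

\begin{lemma}\label{lem:average}
Suppose that $\sigma\in C^4(\R)$ and that $\sigma,\sigma',\dots,\sigma^{(4)}$ are bounded. Then
\begin{equation}\label{eq:average}
\K(t)=ee^T+\frac1N\sum_{k=1}^N\kappa(z_k(t)),\qquad e=(e_1,\dots,e_n)^T.
\end{equation}
Moreover, there is a constant $A$, depending only on $\sigma$ and the training points, such that
\begin{equation}\label{eq:lipschitz}
\|\kappa(z+h)-\kappa(z)\|_2\le A\,(1+|z|+|h|)^6\,|h|\qquad\text{for all }z,h\in\R^3 .
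\end{equation}
\end{lemma}

\begin{proof}
See Appendix \ref{app:average}.
\end{proof}

\section{Analyzing the kernel during training}
\label{sec:dynamics}

Fix $T>0$ and put
\[
\Delta_N=\sup_{t\in[0,T]}\|\K(t)-\K(0)\|_2 .
\]
In \cite{wang} the initial parameters are independent $\mathcal N(0,1)$ variables. Theorem 4.4 there asserts that $\Delta_N\to0$ if the following conditions hold with a constant $C$ independent of $N$:
\begin{enumerate}[label=(\roman*)]
\item $\|\bth(t)\|_\infty\le C$ for $0\le t\le T$;
\item $\int_0^T\big|\sum_{i\in I}r_i(\bth(t))\big|\,dt\le C$, both for the set $I$ of boundary indices and for the set $I$ of interior indices;
\item $\sigma$ is smooth, and $|\sigma^{(l)}|\le C$ for $0\le l\le4$.
\end{enumerate}
We obtain the same conclusion from (iii) alone.

\begin{theorem}\label{thm:main}
Assume \textup{(iii)}. Let the initial parameters be i.i.d.\ with law $\mathcal N(0,1)$, or with any other fixed centered law whose moments are all finite. Then the flow \eqref{eq:flow} exists for all $t\ge0$, and for each $T>0$ there is a constant $C_T$, independent of $N$, such that
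\[
\big(\E\,\Delta_N^4\big)^{1/4}\le\frac{C_T}{\sqrt N}.
\]
Consequently, for any joint distribution of the initializations at different widths,
\[
\lim_{N\to\infty}\ \sup_{t\in[0,T]}\|\K(t)-\K(0)\|_2=0\qquad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The idea is as follows. Up to time $T$, the squared displacements of the $N$ neurons add up to at most $T\Loss(\bth(0))$, which is of order one. The mean displacement of a neuron is therefore $O(N^{-1/2})$, and so is the change in the average \eqref{eq:average}. A few neurons with large weights do no harm, because their Lipschitz constants are averaged too.

\begin{remark}
Removing (i) matters for Gaussian initialization. Already at $t=0$, that condition has probability $\mathbb P(|G|\le C)^{3N+1}$, where $G\sim\mathcal N(0,1)$, and this tends to zero for every fixed $C$.
\end{remark}

\begin{remark}
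Formula \eqref{eq:average} also identifies the limiting kernel of \cite[Theorem 4.3]{wang} as $\K^*=ee^T+\E\,\kappa(z_1(0))$. Indeed, under the hypotheses of Theorem \ref{thm:main}, each entry of $\K(0)-\K^*$ is a mean of $N$ centered i.i.d.\ variables of finite variance. Together with the theorem, this gives $\E\sup_{t\le T}\|\K(t)-\K^*\|_2^2=O(1/N)$.
\end{remark}

The proof in \cite{wang} does not use the law of $\bth(0)$, so one may also read the theorem as a statement about arbitrary initial parameters. For that reading, the absolute values in (ii) have to be moved inside the sum:
\begin{enumerate}
\item[(ii$'$)] $\int_0^T\sum_{i=1}^n|r_i(\bth(t))|\,dt\le C$.
\end{enumerate}
This is the condition that the original argument requires. The proof of \cite[Lemma D.2]{wang} bounds a sum $|\sum_ir_iv_i|$ by $\|v\|_\infty|\sum_ir_i|$, whereas the valid bound is $\|v\|_\infty\sum_i|r_i|$. The next proposition settles both versions. It plays no part in the proof of Theorem \ref{thm:main}.

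\begin{proposition}\label{prop:deterministic}
For arbitrary initial parameters, \textup{(i)}, \textup{(ii$'$)} and \textup{(iii)} imply $\Delta_N=O(N^{-1/2})$. In contrast, there is an example with non-random initial parameters in which \textup{(i)}, \textup{(ii)} and \textup{(iii)} hold and $\Delta_N\ge1-\exp(-4T)$ for every $N$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:deterministic}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The whole proof of Theorem \ref{thm:main} is in Appendices \ref{app:average} and \ref{app:main}. Inequalities \eqref{eq:energy} and \eqref{eq:drift} replace Lemmas D.1--D.4 of \cite{wang} and the Jacobian estimates that follow them.

The shortest alternative we know would combine the dissipation estimate of \cite{chizat} with the Hessian criterion of \cite{liu}. One would then bound both the Jacobian and the Hessians of the residuals on a ball in $\R^{3N+1}$, and pass from these to the kernel. The Hessian norm is governed by the largest neuron, so Gaussian weights also call for a tail bound on a maximum, at the cost of logarithmic factors. Such a factor appears in the bound of \cite{bowman} as well. Here the only calculus estimate concerns one function of three variables, and no maximum over neurons is taken. There is no stopping time, Gr\"onwall inequality or lower bound on the spectrum. The last point is useful because the kernels computed in \cite{wang} are numerically degenerate. The arguments that do assume a spectral gap \cite{luo,lyu,zhu} give control for all time, which we do not claim.

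The Poisson equation enters only through the form of $\phi_i$. For a linear differential operator of order $m$ in any dimension, with $\sigma$ smooth and bounded together with its first $m+2$ derivatives, the same proof applies with exponent $2m+2$ in \eqref{eq:lipschitz} and moments of order $8m+12$ in Appendix \ref{app:main}. Linearity and the single hidden layer are both used in \eqref{eq:average}, and for nonlinear equations the conclusion can fail \cite{bonfanti}. The dissipation estimate holds at any depth. Is there a substitute for \eqref{eq:average} that gives an equally short proof for deep PINNs?

\begin{thebibliography}{99}

\bibitem{raissi}
M. Raissi, P. Perdikaris and G. E. Karniadakis.
Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations.
\emph{J. Comput. Phys.}, 378:686--707, 2019.

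\bibitem{jacot}
A. Jacot, F. Gabriel and C. Hongler.
Neural tangent kernel: Convergence and generalization in neural networks.
\emph{NeurIPS}, 2018. arXiv:1806.07572.

\bibitem{wang}
S. Wang, X. Yu and P. Perdikaris.
When and why PINNs fail to train: A neural tangent kernel perspective.
arXiv:2007.14527, 2020. Statement numbers refer to this version.

\bibitem{zhou}
Z. Zhou and Z. Yan.
Is the neural tangent kernel of PINNs deep learning general partial differential equations always convergent?
arXiv:2412.06158, 2024.

\bibitem{bonfanti}
A. Bonfanti, G. Bruno and C. Cipriani.
The challenges of the nonlinear regime for physics-informed neural networks.
\emph{NeurIPS}, 2024. arXiv:2402.03864.

\bibitem{chizat}
L. Chizat, E. Oyallon and F. Bach.
On lazy training in differentiable programming.
\emph{NeurIPS}, 2019. arXiv:1812.07956.

\bibitem{liu}
C. Liu, L. Zhu and M. Belkin.
On the linearity of large non-linear models: When and why the tangent kernel is constant.
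\emph{NeurIPS}, 2020. arXiv:2010.01092.

\bibitem{bowman}
B. Bowman and G. Mont\'ufar.
Implicit bias of MSE gradient optimization in underparameterized neural networks.
arXiv:2201.04738, 2022.

\bibitem{luo}
T. Luo and H. Yang.
Two-layer neural networks for partial differential equations: Optimization and generalization theory.
arXiv:2006.15733, 2020.

\bibitem{lyu}
Z. Lyu.
Checkable NTK positivity and finite-width gradient descent for scalar- and vector-valued PINNs with strong-form, weak-form, and nonlocal linear constraints.
arXiv:2610.04357, 2026.

\bibitem{zhu}
H. Zhu.
Verifying and strengthening neural tangent kernel theory.
arXiv:2611.27487, 2026.

\bibitem{melchor}
A. Melchor Hernandez and G. De Palma.
Lazy training of quantum physics informed neural networks.
arXiv:2609.19239, 2026.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:average}}
\label{app:average}

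\begin{proof}
By \eqref{eq:residual}, $\nabla_{z_k}r_i=N^{-1/2}\nabla\phi_i(z_k)$ and $\partial_cr_i=e_i$. This gives \eqref{eq:average}.

Each partial derivative of $\phi_i$ of order $0$, $1$ or $2$ is a finite sum of terms $p(a,w)\,\sigma^{(l)}(wx_i+b)$, where $p$ is a polynomial of degree at most $3$ and $l\le4$. It is therefore $O((1+|z|)^3)$. By the product rule, the first derivatives of $\kappa$ are $O((1+|z|)^6)$. Integrating along the segment from $z$ to $z+h$ gives \eqref{eq:lipschitz}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

\begin{proof}
Since $\Loss$ is smooth, the flow has a unique local solution. Along it, $\frac{d}{dt}\Loss=-|\dot\bth|^2$ and $\Loss\ge0$. Hence, for $t\le T$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:energy}
|\bth(t)-\bth(0)|^2\le t\int_0^t|\dot\bth(s)|^2\,ds\le T\,\Loss(\bth(0))=:R^2 .
\end{equation}
In particular the solution cannot blow up in finite time, so it exists for all $t\ge0$.

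Put $h_k=z_k(t)-z_k(0)$ and $Y_k=1+|z_k(0)|+R$. By \eqref{eq:energy}, $\sum_k|h_k|^2\le R^2$, and so each $|h_k|\le R$. Lemma \ref{lem:average} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:drift}
\|\K(t)-\K(0)\|_2\le\frac AN\sum_{k=1}^NY_k^6\,|h_k|
\le\frac{AR}{\sqrt N}\Big(\frac1N\sum_{k=1}^NY_k^{12}\Big)^{1/2}.
\end{equation}
The right side does not depend on $t$. Using $R\le Y_k$ and then Jensen's inequality, we get
\[
\E\,\Delta_N^4\le\frac{A^4}{N^2}\,\E\Big(\frac1N\sum_{k=1}^NY_k^{14}\Big)^2
\le\frac{A^4}{N^2}\cdot\frac1N\sum_{k=1}^N\E\,Y_k^{28}.
\]

It remains to bound $\E\,Y_k^{28}$ uniformly in $k$ and $N$. The variables $z_k(0)$ and $c(0)$ have fixed finite moments, and $R^2=\frac T2\sum_ir_i(\bth(0))^2$. By \eqref{eq:residual}, it thus suffices to bound $\E\,(N^{-1/2}\sum_kX_k)^{28}$ for each fixed $i$, where $X_k=\phi_i(z_k(0))$. The $X_k$ are i.i.d.\ with all moments finite. They are centered, because $a_k(0)$ is centered and independent of $(w_k(0),b_k(0))$. In the expansion of $\E\,(\sum_kX_k)^{28}$, a term therefore vanishes if some index occurs exactly once. The remaining terms involve at most $14$ distinct indices, so there are $O(N^{14})$ of them, and each is at most $\E X_1^{28}$ by H\"older's inequality. Dividing by $N^{14}$ gives the required bound.

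We conclude that $\E\,\Delta_N^4=O(N^{-2})$. Hence $\sum_N\Delta_N^4$ has finite expectation, and $\Delta_N\to0$ almost surely.
\end{proof}

\section{Proof of Proposition \ref{prop:deterministic}}
\label{app:deterministic}

\begin{proof}
In terms of the neurons, the flow \eqref{eq:flow} reads
\begin{equation}\label{eq:neuron}
\dot z_k=-\frac1{\sqrt N}\sum_{i=1}^nr_i\,\nabla\phi_i(z_k),\qquad \dot c=-\sum_{i=1}^ne_ir_i .
\end{equation}
By (i), every neuron stays in the cube $[-C,C]^3$. On this cube the smooth functions $\nabla\phi_i$ are bounded by some $B$, and $\kappa$ has some Lipschitz constant $\Lambda$, both independent of $N$. By \eqref{eq:neuron} and (ii$'$), each neuron moves by at most $BC/\sqrt N$. Then \eqref{eq:average} gives $\Delta_N\le\Lambda BC/\sqrt N$.

For the example, take $\sigma=\sin$, $\Omega=(-\pi/2,\pi/2)$, $f=g=0$ and $(x_1,x_2,x_3)=(\pi/2,-\pi/2,0)$. If $c=0$ and every neuron equals $(a,1,0)$, then
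\[
(r_1,r_2,r_3)=(\sqrt N a,-\sqrt N a,0),\qquad
\nabla\phi_1=-\nabla\phi_2=(1,0,0),\qquad
\nabla\phi_3=(0,0,-a).
\]
Thus $z_k(t)=(\exp(-2t),1,0)$ and $c(t)=0$ solve \eqref{eq:neuron}. Conditions (i) and (iii) hold with $C=1$, and both sums in (ii) vanish identically. However, $\K_{33}(t)=\exp(-4t)$, so $\Delta_N\ge1-\exp(-4T)$ for every $N$.
\end{proof}

\end{document}
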